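# Sparsity Thresholds for the Online-Forgetting debiased-Lasso with and without Covariate Drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Retention rules often limit an analyst to summary statistics of recent data batches. For a window of $N$ observations in batches of size $n$, Guo, Zhang and Zhang proved asymptotic normality of their estimator dOnFL under conditions including $s_0s_r\log p=o(\sqrt n)$. Here $s_0$ and $s_r$ are the sparsities of the regression vector and of one precision row. We weaken these conditions for dOnFL itself, and show that it needs $\min(s_0,s_r)\log p=o(\sqrt n)$ however long the window is. We then construct estimators that forget exactly, accept any batch sizes in a stationary stream, and allow the design covariance to differ across $K$ epochs. For equal epochs, with $\delta^2=s_0\log(pK)/N$ and $\omega^2=Ks_r\log(pK)/N$, the bias can be reduced to the order
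$$\min\{\delta^2,\ \omega^2,\ \omega^2/\sqrt K+\delta\omega(\delta+\omega)\}.$$
The third term permits root-$N$ normal inference even when both $s_0$ and $Ks_r$ are polynomially larger than $\sqrt N$. For large $p$, a minimax lower bound matches this rate up to constants, except for a factor of at most $\sqrt{\log p}$ near one boundary.

**Key words and phrases:** Covariate drift, Data removal, Lasso, Minimax rate, Summary statistics

## 1. Introduction

When personal records may be kept only for a limited time, inference must rely on a moving window of data. Li et al. (2021) studied linear regression under this constraint. Guo et al. (in press) treated sparse high-dimensional regression and introduced dOnFL, which fits one lasso on the window and debiases it by nodewise regressions fitted within each batch. For $T$ batches of sizes $n_j\gtrsim s_r\log p$ and total size $N$, their Theorem 1 gives asymptotic normality if
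$$\frac{s_0s_r\log p\sum_j\sqrt{n_j}}{N}\to0\qquad\text{and}\qquad\frac{(T-1)s_r^2\log p}{N}\to0.\tag{1.1}$$
With a common batch size $n$, the first condition is $s_0s_r\log p=o(\sqrt n)$, so a longer window does not help. The related method of Han et al. (2021), which does not forget, assumes $s_0s_r\log p=o(\sqrt N)$.

More is known offline. The classical condition is $s_0\log p=o(\sqrt N)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). For Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) relaxed it to $\min(s_0,s_r)\log p=o(\sqrt N)$. Bradic et al. (2019) and Liu et al. (2023) obtained counterparts beyond Gaussian designs. Lower bounds show that this condition is essentially minimal (Ren et al., 2015; Cai and Guo, 2017; Bradic et al., 2022).

In a stream, however, the distribution of the covariates may change. Suppose the window has $K$ epochs, each with its own covariance matrix. The $K$ precision rows then form a nuisance vector with $Ks_r$ nonzero entries, and the offline condition translates into
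$$\min(s_0,Ks_r)\log p=o(\sqrt N).\tag{1.2}$$

This paper makes three contributions. First, we prove asymptotic normality of calibrated online-forgetting estimators on a region that contains both (1.1) and, for $K$ at most polynomial in $p$, (1.2). When $K$ grows, the region is polynomially larger than (1.2). For $K=1$ we recover the known offline threshold, with no restriction on batch sizes.

Second, we sharpen the theory of dOnFL itself. The factor $s_r$ can always be deleted from the first condition in (1.1), and $s_r^2$ can be replaced by $s_r$ in the second. On a stated range, replacing $s_0s_r$ by $\min(s_0,s_r)$ gives a necessary and sufficient condition.

Third, we prove a lower bound for all estimators, including those that see the raw window. It shows that the third-order term $\delta\omega(\delta+\omega)$ is unavoidable. To our knowledge, neither the region beyond (1.2) nor this lower bound has appeared before.

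Section 2 constructs the estimators, Section 3 gives their limiting distribution, Section 4 gives the lower bound, and Section 5 lists what remains open. The proofs are in the Supplementary Materials below.

### 1.1 Notations

Fix the target coordinate $r$ and let $P=I-e_re_r^\top$. The map $\mathrm{Soft}(\cdot,\lambda)$ is coordinatewise soft thresholding. Let $\|f\|_{(s)}$ be the Euclidean norm of the $s$ entries of $f$ that are largest in absolute value, and put $[v]_s=\|v\|_2+\|v\|_1/\sqrt s$. Sorting the entries into groups of $s$ shows that
$$v=\sum_lv^{(l)}\quad\text{with}\quad\|v^{(l)}\|_0\le s,\quad\sum_l\|v^{(l)}\|_2\le[v]_s.\tag{1.3}$$
In particular, $|v^\top f|\le[v]_s\|f\|_{(s)}$. We write "w.h.p." for "with probability tending to one". All probabilistic orders are uniform over the model class.

## 2. Calibrated Online-Forgetting Process for lasso

### 2.1 Parameter Estimation

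The window consists of the batches $D_a,\dots,D_b$. Its $N$ observations carry consecutive serial numbers $i$ and satisfy
$$y_i=x_i^\top\beta_0+\epsilon_i,\qquad x_i\in\mathbb R^p.$$
The window is divided into $K$ known *epochs*, each a run of consecutive batches. Epoch $k$ has $N_k$ observations with covariance $\Sigma_k$, whose eigenvalues lie in $[1/M,M]$ for a known constant $M\ge2$. The model of Guo et al. corresponds to $K=1$. One may also treat every batch as an epoch. Set
$$L=\log(pK),\quad\lambda=C_1\sqrt{L/N},\quad\lambda_k=C_1\sqrt{L/N_k},\quad J=\lceil M^2\log N\rceil+1.$$

Split the serial numbers into two *halves* by parity. Within each half choose disjoint *folds* $t=0,1,\dots$, where fold $t$ is a residue class modulo $2^{m_t}$ and $4(t+1)^2\le2^{m_t}<8(t+1)^2$. Kraft's inequality permits this, because $\sum_t2^{-m_t}<1/2$. If $N_k\ge8(J+1)^2$, then each fold $t\le J$ contains at least $N_k/\{16(t+1)^2\}$ observations of epoch $k$. For each half and each fold in use, a batch stores only the count and the sums of $x_ix_i^\top$, $x_iy_i$ and $y_i^2$.

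We use cross-fitting (Chernozhukov et al., 2018). Fix an evaluation half $H$, and let $w_k\asymp N_k/N$ be the fraction of $H$ lying in epoch $k$. Let $\hat\Sigma_{k,t}$ and $\hat U_{k,t}$ be the averages of $x_ix_i^\top$ and $x_iy_i$ over fold $t$ of the *other* half in epoch $k$. Put
$$\hat\Sigma_t=\sum_kw_k\hat\Sigma_{k,t},\qquad\hat U_t=\sum_kw_k\hat U_{k,t},\qquad\bar\Sigma=\sum_kw_k\Sigma_k.$$
The pilot estimators are the lasso and the epochwise nodewise lassos:
$$\hat\beta\in\arg\min_\beta\{\tfrac12\beta^\top\hat\Sigma_0\beta-\beta^\top\hat U_0+\lambda\|\beta\|_1\},\qquad
\hat u_k\in\arg\min_{u:\,e_r^\top u=1}\{\tfrac12u^\top\hat\Sigma_{k,0}u+\lambda_k\|Pu\|_1\}.\tag{2.1}$$

### 2.2 Bias-correction

The following map solves $\bar\Sigma m\approx\hat f$ in the sup norm, although $\bar\Sigma$ is unknown and may be dense. Let $v_1=\mathrm{Soft}(\hat f,\lambda)$ and
$$v_t=\mathrm{Soft}\big((I-\hat\Sigma_t/M)v_{t-1},\ t^3\lambda\|v_{t-1}\|_2\big)\quad(2\le t\le J),\qquad
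\mathrm{Cal}(\hat f)=\frac1M\sum_{t=1}^{J-1}v_t.$$
Define $\mathrm{Cal}_k$ in the same way from $\hat\Sigma_{k,t}$ and $\lambda_k$. This is a thresholded version of the stochastic Neumann series of Agarwal et al. (2017). Calibrating a pilot in the sup norm is an idea of Wang and Shah (2024) and Liu et al. (2023). Bradic et al. (2022) also threshold cross-moments on a separate fold.

Each of the following four rules returns pairs $(\tilde u_k,\tilde\beta_k)$, $k\le K$.

- **Rule I.** $\tilde\beta_k=\hat\beta$ and $\tilde u_k=\hat u_k-\mathrm{Cal}\big(P\sum_lw_l\hat\Sigma_{l,1}\hat u_l\big)$.
- **Rule II.** $\tilde u_k=\hat u_k$ and $\tilde\beta_k=\hat\beta+\mathrm{Cal}_k(\hat U_{k,1}-\hat\Sigma_{k,1}\hat\beta)$.
- **Rule III.** $\tilde u_k=\hat u_k$ and $\tilde\beta_k=\hat\beta+\mathrm{Cal}(\hat U_1-\hat\Sigma_1\hat\beta)$.

Rule III is intended for *stable controls*, meaning that $P\Sigma_kP$ does not depend on $k$. For example, $x_{ir}$ may be a price set by a rule that is revised in every epoch, while the population of customers stays fixed.

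For general drift, we use the whole window to estimate the gradient of each epoch. For matrices $A_1,\dots,A_K$ define
$$\mathcal M\big((A_k)_k\big)=\sup_{h\ne0}\frac{\{\sum_kw_k\|A_kh\|_{(s_r)}^2\}^{1/2}}{[h]_{s_0}}.$$

- **Rule IV.** Choose $Q_1,\dots,Q_K\in\mathbb R^{p\times p}$, as functions of the design, to
$$\text{minimize }\ \mathcal M\big((Q_k\hat\Sigma_0-\hat\Sigma_{k,0})_k\big)\quad\text{subject to}\quad\max_{k,j}(Q_k\hat\Sigma_0Q_k^\top)_{jj}\le2M^3.\tag{2.2}$$
Put $Q_0=I$ and $\tilde u_k=\hat u_k$. Let all $\tilde\beta_k$ equal one solution of
$$\text{minimize }\ \|\beta\|_1\quad\text{subject to}\quad\max_{0\le k\le K}\|Q_k(\hat U_0-\hat\Sigma_0\beta)\|_\infty\le\lambda.\tag{2.3}$$

The minimum in (2.2) is attained, since only $Q_k\hat\Sigma_0^{1/2}$ matters and it ranges over a compact set. This program extends the design-based construction of Javanmard and Montanari (2014). Program (2.3) is a Dantzig selector (Candès and Tao, 2007) with extra constraints.

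### 2.3 Interval Estimation

Run one rule for both choices of $H$. For an observation $i\in H$ in epoch $k$, put $\hat z_i=x_i^\top\tilde u_k$ and $\tilde\beta_{(i)}=\tilde\beta_k$. Summing over the window, define
$$\hat\beta_{de,r}=\frac{\sum_i\hat z_i(y_i-x_i^\top P\tilde\beta_{(i)})}{\sum_i\hat z_ix_{ir}},\qquad
\hat\tau_r=\frac{\|\hat z\|_2}{\sum_i\hat z_ix_{ir}},\qquad
\hat\sigma^2=\frac1N\sum_i(y_i-x_i^\top\tilde\beta_{(i)})^2.\tag{2.4}$$
All these sums can be evaluated from the stored statistics.

**Algorithm 1** (calibrated online-forgetting lasso).

1. Summarize the incoming batch and discard its raw data.
2. Erase the summaries of the expired batch and all fits that used them.
3. For each half, compute (2.1) and apply the chosen rule.
4. Report $\hat\beta_{de,r}\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\hat\tau_r$.

**Remark 1.** The output depends only on the retained summaries, so forgetting is exact. A batch summary has $O(p^2\log N)$ entries. Given the epoch summaries and the pilots, Rules I–III take $O(Kp^2\log N)$ operations and do not use $s_0$ or $s_r$. Rule IV uses both sparsity bounds, and we know no polynomial-time algorithm for (2.2).

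## 3. Asymptotic Normality

**Assumption 1.**

(i) The $x_i$ are independent, with $\mathbb Ee^{v^\top x_i}\le e^{M\|v\|_2^2/2}$ for all $v$. In epoch $k$ their covariance is $\Sigma_k\succeq I/M$.

(ii) The $\epsilon_i$ are i.i.d. and independent of the design, with variance $\sigma^2\ge1/M$ and $\mathbb Ee^{t\epsilon_i}\le e^{Mt^2/2}$ for all $t$.

(iii) $\|\beta_0\|_0\le s_0$ and $\|\Sigma_k^{-1}e_r\|_0\le s_r$ for all $k$, where $1\le s_0,s_r\le p$.

No relation between different $\Sigma_k$ is assumed. Define
$$\delta^2=\frac{s_0L}N,\qquad\omega^2=\frac{Ks_rL}N,\qquad\phi=\frac{s_rL\sum_k\sqrt{N_k}}{N^{3/2}}.$$
Then $\phi\le\omega^2/\sqrt K$, with equality for equal epochs.

**Assumption 2.** $p\to\infty$, $\delta\to0$, $\omega\to0$, and $\min_kN_k\ge C_0s_rL$.

The constant $C_1$ is sufficiently large in terms of $M$, and $C_0$ is then sufficiently large in terms of $M$ and $C_1$. In this section, other constants depend only on $M$ and $C_1$. Whenever folds are used, we also require
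$$\min_kN_k\ge C_0\log^2N,\tag{3.1}$$
which holds automatically for $K=1$ and large $N$.

Two lemmas drive the analysis. The first describes the calibration map.

**Lemma 1.** *Suppose Assumptions 1–2 and (3.1) hold, and $\hat f$ depends only on folds $0$ and $1$ of the training half. Then w.h.p., every $f$ with $\|\hat f-f\|_\infty\le\lambda$ satisfies*
$$\|\mathrm{Cal}(\hat f)\|_2\le M\|f\|_2,\qquad\|\bar\Sigma\,\mathrm{Cal}(\hat f)-f\|_\infty\le C\lambda(1+\|f\|_2).$$
*The same holds for $(\mathrm{Cal}_k,\Sigma_k,\lambda_k)$ and inputs $\hat f_k$, simultaneously in $k$.*

The second shows that the complexity of the common vector $h$ is paid once, rather than once per epoch. It allows $s_0$ to exceed every $N_k$.

**Lemma 2.** *Suppose Assumptions 1–2 hold. Let $G_k$ be the average of $x_ix_i^\top$ over a fixed set of at least $N_k/16$ observations of epoch $k$, and let $w_k\asymp N_k/N$. Then w.h.p.*
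$$\mathcal M\big((G_k-\Sigma_k)_k\big)\le C(\delta+\omega).$$

Put $\nu_k=1/(\Sigma_k^{-1})_{rr}$ and $\bar\nu=\sum_kN_k\nu_k/N$. The main result follows.

**Theorem 1.** *Under Assumptions 1–2 and (3.1),*
$$\hat\tau_r^{-1}(\hat\beta_{de,r}-\beta_{0,r})=W_r+\Delta_r,\qquad W_r/\sigma\xrightarrow{d}\mathcal N(0,1),\qquad N\bar\nu\hat\tau_r^2\xrightarrow{p}1.\tag{3.2}$$
*Moreover, $\hat\sigma/\sigma\xrightarrow{p}1$ and $\Delta_r=O_p(\delta+\sqrt N\Psi)$, with $\Psi$ as follows.*

| Rule | Additional condition | $\Psi$ |
|---|---|---|
| I | none | $\delta^2$ |
| II | none | $\omega^2$ |
| III | stable controls | $\phi$ |
| IV | none | $\phi+\delta\omega(\delta+\omega)$ |

*If $\sqrt N\Psi\to0$, the interval in Algorithm 1 has asymptotic coverage $1-\alpha$ and length of order $N^{-1/2}$.*

For $K=1$, Rule I or Rule II is valid whenever $\min(s_0,s_r)\log p=o(\sqrt N)$. The asymptotic variance is the offline one, $\sigma^2(\Sigma_1^{-1})_{rr}/N$, and the batches may be single observations.

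For equal epochs, Rule IV adds the region
$$s_rL=o\big(\sqrt{N/K}\big),\qquad s_0\,Ks_r\,(s_0+Ks_r)L^3=o(N^2).\tag{3.3}$$
Under stable controls, the polynomial-time Rule III needs only the first of these two conditions. For example, take $p=N^2$, $K=N^{0.4}$, $s_r=N^{0.2}$ and $s_0=N^{0.6}$. Up to logarithms, the bias bound behind (1.2) is $N^{-0.4}$, whereas Rules III and IV give $N^{-0.6}$.

We next return to dOnFL. Treat each batch as an epoch, so that $K=T$, and set $w_k=N_k/N$. Compute (2.1) from the entire window, without halves or folds, and insert the pilots directly into (2.4). This gives the estimator (2.8) of Guo et al. Let $\varrho=L\sum_j\sqrt{n_j}/N$.

**Theorem 2.** *Suppose Assumptions 1–2 hold with $K=T$ and $\Sigma_k=\Sigma$ for all $k$.*

*(i) dOnFL satisfies (3.2), with*
$$\Delta_r=O_p\Big(\min\big\{s_0\varrho,\ s_r\varrho+\sqrt N(\delta^2+\delta\omega^2)\big\}\Big).$$

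*(ii) If $s_0,s_r\ge2$, the class contains Gaussian models in which $\Delta_r\ge c\min(s_0,s_r)\varrho$ w.h.p. Hence dOnFL has a centered normal limit throughout the class only if $\min(s_0,s_r)\varrho\to0$.*

*(iii) If $s_0L=o(\sqrt N)$ and $\min_jn_j\ge s_0L$, that condition is also sufficient.*

For $T$ at most polynomial in $p$, we have $L\asymp\log p$, and part (i) contains the theorem of Guo et al. For equal batches, $\varrho=L/\sqrt n$. Part (ii) therefore shows that the dependence on the batch size belongs to dOnFL itself, and cannot be removed by a better proof.

## 4. Minimax Lower Bound

Let $\mathcal G$ be the set of Gaussian models satisfying Assumption 1, and let $\mathcal G_0$ be its subset with stable controls. Define $\vartheta\in[L^{-1/2},1]$ by
$$\vartheta^2=\min\Big\{1,\ \frac{s_0}{Ks_r}+\frac1L\log\Big(e+\frac{s_0^2}{Ks_r^2}\Big)\Big\}.$$

**Theorem 3.** *Let $N_k=N/K$, $s_0,s_r\ge2$, $\delta,\omega\le1$ and $p\to\infty$. Suppose $s_0^2+Ks_r^2\le p^{1-\xi}$ for a fixed $\xi>0$. There is $c=c(\xi)>0$ such that every estimator $\hat\theta$ based on the raw window satisfies*
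$$\sup_{\mathcal G_0}\mathbb P\big(|\hat\theta-\beta_{0,r}|\ge c\min\{\delta^2,\vartheta\phi\}\big)\ge\tfrac12-o(1),$$
$$\sup_{\mathcal G}\mathbb P\big(|\hat\theta-\beta_{0,r}|\ge c\min\{\delta^2,\ \omega^2,\ \vartheta\phi+\delta\omega(\delta+\omega)\}\big)\ge\tfrac12-o(1).$$

Combine this with Theorem 1 and the usual parametric lower bound. Under the assumptions of both theorems, the minimax rates in probability are
$$N^{-1/2}+\min\{\delta^2,\phi\}\ \text{ on }\mathcal G_0,\qquad
N^{-1/2}+\min\{\delta^2,\omega^2,\phi+\delta\omega(\delta+\omega)\}\ \text{ on }\mathcal G,$$
up to the factor $\vartheta$. This factor affects only constants in each of the following cases:

- $K$ is bounded;
- $s_0\le s_r\sqrt{K/L}$;
- $s_0\gtrsim Ks_r$;
- $s_0\ge p^{c'}s_r\sqrt K$ for a fixed $c'>0$.

In the remaining band around $s_0=s_r\sqrt K$, the bounds differ by $O(\sqrt{\log p})$.

## 5. Conclusion

Exact forgetting from summary statistics costs nothing in rate, apart from the possible logarithmic factor just described. The threshold of dOnFL is governed by the batch size, and calibration removes this dependence in a stationary stream. Under drift, the common regression vector permits inference well beyond (1.2).

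Several questions remain open. We have not closed the logarithmic gap near $s_0=s_r\sqrt K$, and we do not know whether (3.3) is attainable in polynomial time without stable controls. The epochs and the rule are chosen in advance rather than from the data. For $K>1$, we do not claim that the variance constant is optimal.

## Supplementary Materials

### A. Main Proofs

We use Lemmas S.1–S.3 of Section B. Let $u_k=\nu_k\Sigma_k^{-1}e_r$, $d_k=\hat u_k-u_k$ and $\omega_k^2=s_rL/N_k$. Then
$$\Sigma_ku_k=\nu_ke_r,\qquad M^{-1}\le\nu_k\le M,\qquad\|u_k\|_2\le M^2,\qquad Pd_k=d_k.$$
The definitions also give
$$\sum_kw_k\omega_k^2\asymp\omega^2,\qquad\sqrt{s_r}\,\lambda\sum_kw_k\omega_k\asymp\phi.\tag{A.1}$$
For $i$ in epoch $k$, write $z_i=x_i^\top u_k$.

#### Proof of Lemma 1

If $\|\hat g-g\|_\infty\le\zeta$, then $|\mathrm{Soft}(\hat g,\zeta)_j|\le|g_j|$ for all $j$, and $\|\mathrm{Soft}(\hat g,\zeta)-g\|_\infty\le2\zeta$. In particular, $\|v_1\|_2\le\|f\|_2$ and $\|v_1-f\|_\infty\le2\lambda$.

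For $t\ge2$, fold $t$ is independent of $v_{t-1}$, and its observations have weights at most $Ct^2/N$ in $\hat\Sigma_t$. Since $L\le N$, Lemma S.1(a) gives
$$\|(\hat\Sigma_t-\bar\Sigma)v_{t-1}\|_\infty\le t^3\lambda\|v_{t-1}\|_2$$
outside an event of probability $2pe^{-3tL}$. These probabilities sum to $o(1)$ over $t$, even after multiplication by $K$.

Let $R=I-\bar\Sigma/M$, so that $\|R\|_2\le\rho:=1-M^{-2}$. The thresholding property gives
$$\|v_t\|_2\le\rho^{t-1}\|f\|_2,\qquad\|v_t-Rv_{t-1}\|_\infty\le2t^3\rho^{t-2}\lambda\|f\|_2.$$
Summing the first bound proves the first claim. For the second, telescope:
$$\bar\Sigma\,\mathrm{Cal}(\hat f)=v_1-v_J+\sum_{t=2}^J(v_t-Rv_{t-1}).$$
Now use $\rho^{J-1}\le1/N\le\lambda$ and $\sum_tt^3\rho^{t-2}<\infty$. The argument for $\mathrm{Cal}_k$ is identical. ∎

#### Proof of Lemma 2

Let $\mathcal E_k$ be the event that $v^\top G_kv\le2M$ for all $s_r$-sparse unit vectors $v$. By Lemma S.1(b), all $\mathcal E_k$ hold w.h.p. Fix a unit vector $h$, and consider the independent variables
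$$Y_k=\mathbf 1_{\mathcal E_k}\|(G_k-\Sigma_k)h\|_{(s_r)}.$$
Lemma S.1(a) and the net used in that lemma give
$$\mathbb P(Y_k>\zeta)\le2\exp\{2s_rL-cN_k\min(\zeta,\zeta^2)\}.$$

By Cauchy–Schwarz, $Y_k\le(2Mh^\top G_kh)^{1/2}+M$. For $\zeta\ge4M$, the event $Y_k>\zeta$ therefore implies $h^\top(G_k-\Sigma_k)h>7\zeta^2/(32M)$. By Lemma S.1(a), this has probability at most $2e^{-cN_k\zeta^2}$. Thus there is $c'>0$ such that, for all $\zeta>0$,
$$\mathbb P(Y_k>\zeta)\le2\exp(2s_rL-2c'N_k\zeta^2).$$
Integration gives $\mathbb E\exp(c'N_kY_k^2)\le1+2e^{2s_rL}\le e^{3s_rL}$. By independence and Markov's inequality,
$$\mathbb P\Big(c'\sum_kN_kY_k^2>3(Ks_r+s_0)L\Big)\le e^{-3s_0L}.$$

Take a union bound over the net of $s_0$-sparse unit vectors, which has at most $e^{2s_0L}$ points. The map $h\mapsto(\sum_kN_kY_k^2)^{1/2}$ is a seminorm. Its bound therefore extends, with a factor $4/3$, to all $s_0$-sparse unit vectors, and then to all $h$ by (1.3). ∎

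#### Proof of Theorem 1

Fix an evaluation half $H$. Put $h_k=\beta_0-\tilde\beta_k$ and
$$B=\sum_kw_k\tilde u_k^\top\Sigma_kPh_k.$$
We show below that, w.h.p.,
$$\max_k\|h_k\|_2\lesssim\delta,\quad\max_k\|\tilde u_k\|_2\lesssim1,\quad\sum_kw_k\|\tilde u_k-u_k\|_2^2\lesssim\omega^2,\quad|B|\lesssim\Psi.\tag{A.2}$$

*Step 1: (A.2) implies the theorem.* Condition on the training half. Then $\sum_{i\in H}(\hat z_i-z_i)^2$ has mean $O(N\omega^2)$. Adding the two halves gives $\|\hat z-z\|_2=o_p(\sqrt N)$. Under every rule, $\hat z$ depends only on the design, so Lemma S.3 applies.

Substituting the model into (2.4) now gives (3.2), with
$$W_r=\frac{\hat z^\top\epsilon}{\|\hat z\|_2},\qquad\Delta_r=\frac{\sum_i\hat z_ix_i^\top P(\beta_0-\tilde\beta_{(i)})}{\|\hat z\|_2}.\tag{A.3}$$
The contribution of $H$ to the last numerator has conditional mean $|H|B$ and conditional variance $O(N\delta^2)$. This proves the bound on $\Delta_r$. Likewise, the mean squared residual on $H$ has conditional mean $\sigma^2+O(\delta^2)$ and variance $O(1/N)$. Hence $\hat\sigma$ is consistent.

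*Step 2: common bounds.* Let $h^0=\beta_0-\hat\beta$. By Lemma S.2, w.h.p. $[h^0]_{s_0}\lesssim\delta$ and $[d_k]_{s_r}\lesssim\omega_k$ for all $k$. In particular, $\|h^0\|_2\le1$ and $\|\hat u_k\|_2\le M^2+1$.

Given fold $0$, the calibration inputs in Rules I, II and III have means
$$P\sum_lw_l\Sigma_ld_l,\qquad\Sigma_kh^0,\qquad\bar\Sigma h^0.$$
By Lemma S.1(a), w.h.p. the inputs are within $\lambda$, $\lambda_k$ and $\lambda$ of these means in the sup norm. Thus Lemma 1 applies with these means as $f$.

When $\tilde u_k=\hat u_k$, the identity $P\Sigma_ku_k=0$ gives $B=\sum_kw_kd_k^\top\Sigma_kPh_k$. For any $h$,
$$|e_r^\top h|=|u_k^\top\Sigma_kh|/\nu_k\le M^3\|\Sigma_kh\|_{(s_r)}.$$
Since $\Sigma_kPh=\Sigma_kh-(e_r^\top h)\Sigma_ke_r$, it follows that
$$|d_k^\top\Sigma_kPh|\lesssim\omega_k\|\Sigma_kh\|_{(s_r)}.\tag{A.4}$$

*Step 3: Rule I.* Here $f=P\sum_lw_l\Sigma_ld_l$ has norm $O(\omega)$. By Lemma 1, the correction $m$ satisfies $\|m\|_2\lesssim\omega$ and $\|f-\bar\Sigma m\|_\infty\lesssim\lambda$. Therefore
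$$|B|=|(f-\bar\Sigma m)^\top Ph^0|\lesssim\lambda\|h^0\|_1\lesssim\delta^2,$$
and (A.2) holds.

*Step 4: Rule II.* Lemma 1 gives $\|h_k\|_2\lesssim\delta$ and $\|\Sigma_kh_k\|_\infty\lesssim\lambda_k$. By (A.4) and (A.1), $|B|\lesssim\sum_kw_k\omega_k^2\lesssim\omega^2$.

*Step 5: Rule III.* Now $h_k=h$ for all $k$, and Lemma 1 gives $\|h\|_2\lesssim\delta$ and $\|\bar\Sigma h\|_\infty\lesssim\lambda$. Let $\bar u=\sum_kw_ku_k$. Stable controls imply
$$P\bar\Sigma\bar u=\sum_kw_k(P\Sigma_ke_r+P\Sigma_kPu_k)=0.$$
As $e_r^\top\bar u=1$, we get $\bar\Sigma\bar u=(\bar u^\top\bar\Sigma\bar u)e_r$, with coefficient at least $1/M$. Also $\|\bar u\|_1\le M^2\sqrt{s_r}$, so
$$|e_r^\top h|\le M|\bar u^\top\bar\Sigma h|\lesssim\sqrt{s_r}\lambda.$$
Using $Pd_k=d_k$ and stable controls again,
$$|d_k^\top\Sigma_kPh|=|d_k^\top\bar\Sigma h-(e_r^\top h)d_k^\top\bar\Sigma e_r|\lesssim\omega_k\sqrt{s_r}\lambda.$$
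By (A.1), $|B|\lesssim\phi$.

*Step 6: Rule IV.* Consider $Q_k^*=\Sigma_k\bar\Sigma^{-1}$. We have $\|Q_k^*\|_2\le M^2$ and $(Q_k^*\bar\Sigma Q_k^{*\top})_{jj}\le M^3$. By Lemma S.1(a), these matrices are feasible in (2.2) w.h.p. Moreover,
$$Q_k^*\hat\Sigma_0-\hat\Sigma_{k,0}=Q_k^*(\hat\Sigma_0-\bar\Sigma)-(\hat\Sigma_{k,0}-\Sigma_k).$$
Apply Lemma S.1(b) to the first term, for every $k$, and Lemma 2 to the second. The minimum in (2.2) is then $O(\delta+\omega)$ w.h.p.

Given the design, each coordinate of $Q_k(\hat U_0-\hat\Sigma_0\beta_0)$ is a linear combination of the errors. Its sub-Gaussian variance proxy is at most $C(Q_k\hat\Sigma_0Q_k^\top)_{jj}/N\le C'/N$. For $k=0$ this last bound holds w.h.p. Hence $\beta_0$ is feasible in (2.3) w.h.p.

The common error $h=h_k$ thus satisfies $\|Q_k\hat\Sigma_0h\|_\infty\le2\lambda$ for $0\le k\le K$. Minimality of the $\ell_1$ norm gives $\|h\|_1\le2\sqrt{s_0}\|h\|_2$. By Lemma S.2, $[h]_{s_0}\lesssim\delta$. Finally,
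$$\Sigma_kh=Q_k\hat\Sigma_0h-(Q_k\hat\Sigma_0-\hat\Sigma_{k,0})h-(\hat\Sigma_{k,0}-\Sigma_k)h.$$
Insert this into (A.4) and sum with weights $w_k$. The first term contributes $O(\phi)$ by (A.1). By Cauchy–Schwarz over $k$, each of the other two contributes $O\{\omega(\delta+\omega)\delta\}$. This proves (A.2). ∎

#### Proof of Theorem 2

Let $G_k$ be the average of $x_ix_i^\top$ over batch $k$. Put $G=\sum_kw_kG_k$ and $h=\beta_0-\hat\beta$. By Lemma S.2,
$$\|\hat z-z\|_2^2=\sum_kN_kd_k^\top G_kd_k\lesssim N\omega^2\quad\text{w.h.p.}$$
Lemma S.3 and (A.3) therefore give (3.2), with
$$\Delta_r=\frac{NR}{\|\hat z\|_2},\qquad R=\sum_kw_k\hat u_k^\top G_kPh.$$

(i) The optimality conditions give $\|PG_k\hat u_k\|_\infty\le\lambda_k$. Hence $|R|\le\|h\|_1\sum_kw_k\lambda_k\lesssim s_0\varrho/\sqrt N$.

For the second bound, write $u=u_k$ and
$$R=u^\top(G-\Sigma)Ph+\sum_kw_kd_k^\top(G_k-\Sigma)Ph+\sum_kw_kd_k^\top\Sigma Ph.$$
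W.h.p., the first term is $O(\lambda\|h\|_1)=O(\delta^2)$. The second is $O\{\delta\omega(\delta+\omega)\}$ by Lemma 2. The same lemma and $\|Gh\|_\infty\le2\lambda$ give
$$\|\Sigma h\|_{(s_r)}\le2\sqrt{s_r}\lambda+\sum_kw_k\|(G_k-\Sigma)h\|_{(s_r)}\lesssim\sqrt{s_r}\lambda+\delta(\delta+\omega).$$
By (A.4) and (A.1), the third term is $O\{\phi+\delta\omega(\delta+\omega)\}$. Since $\sqrt N\phi=s_r\varrho$ and $\omega\to0$, part (i) follows.

(ii) Let $q=\min(s_0,s_r)-1$. Choose a set $A$ of $q$ coordinates other than $r$, and put $S=A\cup\{r\}$. Let the controls $x_{i,-r}$, the $z_i$ and the $\epsilon_i$ be independent standard Gaussian. Set
$$x_{ir}=\gamma^\top x_{i,-r}+z_i,\qquad\gamma=\mathbf 1_A/(2\sqrt q),\qquad\beta_0=\mathbf 1_S.$$
The spectrum of $\Sigma$ lies in $[1/2,2]$. Direct inversion gives
$$(\Sigma_{SS}^{-1}\mathbf 1_S)_A=c_q\mathbf 1_A,\qquad c_q=\frac54-\frac1{2\sqrt q}\ge\frac34.$$

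We identify the lasso by the primal–dual argument of Wainwright (2009). With $X$ the design matrix, let $h^*$ be supported on $S$ and
$$h_S^*=G_{SS}^{-1}(\lambda\mathbf 1_S-X_S^\top\epsilon/N).$$
We have $\|G_{SS}-\Sigma_{SS}\|_2=o_p(1)$ and $\|X_S^\top\epsilon/N\|_2=O_p(\sqrt{q/N})$. Consequently,
$$\|h_S^*-\lambda\Sigma_{SS}^{-1}\mathbf 1_S\|_2=o_p(\sqrt q\lambda).\tag{A.5}$$
In particular, $\beta_0-h^*$ is positive on $S$ w.h.p.

The vector $X^\top(\epsilon+Xh^*)/N$ equals $\lambda$ on $S$. Given $(X_S,\epsilon)$, its other coordinates are centered Gaussian, with variance at most $2/N$ w.h.p. They are therefore all smaller than $\lambda$ in absolute value w.h.p. Thus $\beta_0-h^*$ is the unique lasso solution, and $h=h^*$.

Next, $PG_k\hat u_k=\lambda_k\kappa_k$, where $\kappa_k$ is a subgradient of the $\ell_1$ norm at $-P\hat u_k$. For $j\in A$, we have $\kappa_{kj}=1$ unless $|d_{kj}|\ge1/(2\sqrt q)$. There are at most $4q\|d_k\|_2^2$ exceptions. For large $C_0$, Lemma S.2 then gives $\kappa_k^\top\mathbf 1_A\ge3q/4$ for all $k$.

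By (A.5), $\kappa_k^\top Ph\ge q\lambda/2$ for all $k$ w.h.p. Hence $R\ge(q\lambda/2)\sum_kw_k\lambda_k$, which gives $\Delta_r\ge cq\varrho$. If $q\varrho$ stays away from zero along a subsequence, then $\mathbb P(W_r+\Delta_r\le0)$ has limit superior below $1/2$ along it. This rules out a centered normal limit.

(iii) If every $n_j\ge s_0L$, then $\sqrt N\delta\omega^2=Ts_rL\sqrt{s_0L}/N\le s_r\varrho$. Also $\sqrt N\delta^2\to0$. Now apply (i). ∎

#### Proof of Theorem 3

We compare one model with a mixture of models, following Ren et al. (2015) and Cai and Guo (2017). The priors below couple the epochs. Write $n=N/K$, and let $\mu>0$ be a small constant depending on $\xi$. Note that $L\le2\log p$.

*Step 1: a family of alternatives.* Under the null, $(y_i,x_{ir},x_{i,-r})\sim\mathcal N(0,I_{p+1})$, so $\beta_{0,r}=0$.

An alternative is specified by vectors $\eta,\gamma_k\in\mathbb R^{p-1}$ and matrices $\Gamma_k$. We require that $\eta^\top\Gamma_k\eta=\|\eta\|_2^2$ and that $\theta=-\gamma_k^\top\Gamma_k\eta$ does not depend on $k$. In epoch $k$, set
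$$\operatorname{Cov}(x_{i,-r})=\Gamma_k,\qquad\operatorname{Cov}(x_{i,-r},x_{ir})=\Gamma_k\gamma_k,\qquad\operatorname{Var}(x_{ir})=1.$$
Take $(\beta_{0,r},\beta_{0,-r})=(\theta,\eta)$ and $\sigma^2=1+\theta^2-\|\eta\|_2^2$. The $r$th precision row is proportional to $(1,-\gamma_k)$, and
$$\operatorname{Var}(y_i)=1,\qquad\operatorname{Cov}(y_i,x_{ir})=0,\qquad\operatorname{Cov}(x_{i,-r},y_i)=\Gamma_k(\eta+\theta\gamma_k).$$

Write the joint covariance as $I+E_k$. In both priors below, $\theta$ is deterministic, $\|\eta\|_0<s_0$ and $\|\gamma_k\|_0<s_r$. Also $\|\eta\|_2$, $\|\gamma_k\|_2$ and $\|E_k\|_2$ are $O(\sqrt\mu)$. The alternatives therefore lie in $\mathcal G$.

Let primes denote an independent draw from the prior. Gaussian integration shows that the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_k\det(I-E_kE_k')^{-n/2}.\tag{A.6}$$
If $\chi^2\to0$, every estimator errs by at least $|\theta|/2$ with probability at least $1/2-o(1)$, under the null or under some alternative.

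For both priors, we bound (A.6) by $\mathbb Ee^{C\mu LZ}$, where $Z$ is a sum of independent Bernoulli variables with $\mathbb EZ\lesssim p^{-\xi}$. This suffices, because for small $\mu$,
$$\mathbb Ee^{C\mu LZ}\le\exp(p^{2C\mu}\,\mathbb EZ)\to1.$$

*Step 2: stable controls.* Take $\Gamma_k=I$, $q=\min(s_0,s_r)-1$ and $m=\lfloor(s_0-1)/q\rfloor$. Form a $q\times m$ array of disjoint cells, each containing $\lfloor(p-1)/(qm)\rfloor$ coordinates. Let $A$ contain one uniformly chosen coordinate from each cell.

Let $A_k\subset A$ contain one element from each row, chosen by one of two schemes:

- (a) Choose the columns uniformly and independently over rows and epochs. Put $\ell=\log(1+Lm^2/K)$.
- (b) Use column $k\bmod m$ in every row. Put $\ell=L/\lceil K/m\rceil$.

In both schemes $\ell\le2L$. Set
$$\eta=\sqrt{\mu L/N}\,\mathbf 1_A,\qquad\gamma_k=\sqrt{\mu\ell/n}\,\mathbf 1_{A_k},\qquad\text{so that}\quad\theta=-\mu q\sqrt{L\ell/(Nn)}.$$

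Let $F$ have columns $\eta+\theta\gamma_k$ and $\gamma_k$. Then $\det(I-E_kE_k')=\det(I_2-F^\top F')^2$. The vectors $\eta,\gamma_k,\eta',\gamma_k'$ are nonnegative and $-1\le\theta\le0$, so
$$\operatorname{tr}(F^\top F')\le\eta^\top\eta'+2\gamma_k^\top\gamma_k'.$$
Using $|A\cap A_k'|\le|A\cap A'|$ and $|A_k\cap A'|\le q$, we also have
$$\det(F^\top F')\ge-(\eta^\top\gamma_k')(\gamma_k^\top\eta')\ge-\|\gamma_k\|_2^2\,\eta^\top\eta'.$$
Hence $\det(I_2-F^\top F')\ge1-2\eta^\top\eta'-2\gamma_k^\top\gamma_k'\ge1/2$. With $Z=|A\cap A'|$, the right side of (A.6) is at most
$$\mathbb E\exp\Big(4\mu LZ+4\mu\ell\sum_k|A_k\cap A_k'|\Big).$$

Under (b), $\sum_k|A_k\cap A_k'|\le\lceil K/m\rceil Z$. Under (a), condition on $A$ and $A'$, and let $Z_l$ count the cells of row $l$ in which they agree. The matches are then independent, with probabilities $Z_l/m^2$. For $4\mu\le1$, their contribution is
$$\prod_l\Big\{1+\frac{Z_l}{m^2}(e^{4\mu\ell}-1)\Big\}^K\le\exp\Big\{\frac{KZ}{m^2}(e^{4\mu\ell}-1)\Big\}\le e^{4\mu LZ}.$$
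Both schemes thus give $1+\chi^2\le\mathbb Ee^{8\mu LZ}$, with $\mathbb EZ\lesssim s_0^2/p$.

It remains to choose the scheme.

- If $s_r\ge s_0$, then $m=1$, and (b) gives $|\theta|\asymp\delta^2$.
- If $s_r<s_0$ and $Lm^2\le K$, then (a) has $\ell\ge Lm^2/(2K)$, so $|\theta|\gtrsim qmL/N\asymp\delta^2$.
- If $s_r<s_0$ and $Lm^2>K$, then (a) has $\ell\gtrsim\log(e+m^2/K)$ and (b) has $\ell\gtrsim L\min(1,m/K)$. Here $q\asymp s_r$ and $m\asymp s_0/s_r$, so the better scheme gives $|\theta|\gtrsim\vartheta s_rL/\sqrt{Nn}=\vartheta\phi$.

This proves the bound for $\mathcal G_0$.

*Step 3: drifting controls.* Divide the $p-1$ coordinates into two nearly equal parts. Form $s_0-1$ equal cells of maximal size in the first part, and $s_r-1$ in the second. Let $v_0$ be the unit-normalized indicator of one uniform choice from each cell of the first part. Draw $v_1,\dots,v_K$ independently in the same way from the second part. Put
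$$g=\min\{\delta/\omega,\ \omega/\delta,\ \max(\delta,\omega)\},$$
$$\eta=\mu\delta v_0,\qquad\gamma_k=\mu\omega v_k,\qquad\Gamma_k=I+\mu g(v_0v_k^\top+v_kv_0^\top).$$
Since $v_0\perp v_k$, the requirements of Step 1 hold, and
$$|\theta|=\mu^3\delta\omega g=\mu^3\min\{\delta^2,\ \omega^2,\ \delta\omega\max(\delta,\omega)\}.$$
The two cross-covariances are
$$\Gamma_k\gamma_k=\mu^2\omega g\,v_0+\mu\omega\,v_k,$$
$$\Gamma_k(\eta+\theta\gamma_k)=\mu\delta(1-\mu^4\omega^2g^2)\,v_0+\mu^2\delta g(1-\mu^2\omega^2)\,v_k.$$

Thus $E_k=V_k\Lambda V_k^\top$, where the columns of $V_k$ are the $y$ axis, the $x_r$ axis, $v_0$ and $v_k$. The symmetric $4\times4$ matrix $\Lambda$ is deterministic, with zero diagonal and $\Lambda_{12}=0$. Its other entries satisfy
$$|\Lambda_{13}|,|\Lambda_{23}|\le\mu\delta,\qquad|\Lambda_{14}|,|\Lambda_{24}|\le\mu\omega,\qquad|\Lambda_{34}|\le\mu\max(\delta,\omega).$$

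Let $o_k=v_k^\top v_k'\in[0,1]$ for $0\le k\le K$. Then $V_k^\top V_k'=O:=\operatorname{diag}(1,1,o_0,o_k)$. The nonzero eigenvalues of $E_kE_k'$ are those of $(O^{1/2}\Lambda O^{1/2})^2$, so they lie in $[0,1/2]$. Using $o_0o_k\le\min(o_0,o_k)$, we obtain
$$-\tfrac12\log\det(I-E_kE_k')\le\operatorname{tr}(\Lambda O\Lambda O)\le6\mu^2(\delta^2o_0+\omega^2o_k).$$

Let $Z=(s_0-1)o_0+(s_r-1)\sum_{k\ge1}o_k$, the total number of agreeing choices. It is a sum of independent Bernoulli variables, with $\mathbb EZ\lesssim(s_0^2+Ks_r^2)/p$. Since $N\delta^2=s_0L$ and $n\omega^2=s_rL$, (A.6) is at most $\mathbb Ee^{12\mu^2LZ}$, as required.

Finally, $\min\{\delta^2,\omega^2,x+y\}\le\min\{\delta^2,x\}+\min\{\delta^2,\omega^2,y\}$ for $x,y\ge0$. The better of the priors in Steps 2 and 3 therefore proves the bound for $\mathcal G$. ∎

### B. Technical Lemmas

These facts are standard, and we record them in the weighted form used above. Assumptions 1–2 are in force, together with (3.1) when folds appear.

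**Lemma S.1.** *Let $c_i\ge0$ be deterministic, with $\sum_ic_i=1$ and $\max_ic_i\le1/n$.*

*(a) Let $A_i$ and $A_i'$ be deterministic linear forms in $(x_i,\epsilon_i)$ with coefficient norms at most one. Then*
$$\mathbb P\Big(\Big|\sum_ic_i(A_iA_i'-\mathbb EA_iA_i')\Big|>\zeta\Big)\le2e^{-cn\min(\zeta,\zeta^2)}.$$

*(b) Let $G=\sum_ic_ix_ix_i^\top$, let $Q$ be deterministic, and let $n\ge(s+s')L$. With probability at least $1-2e^{-3L}$, all $v,v'$ satisfy*
$$|v^\top Q(G-\mathbb EG)v'|\le C\|Q\|_2\sqrt{(s+s')L/n}\,[v]_s[v']_{s'}.$$
*The constants depend only on $M$.*

*Proof.* A product of sub-Gaussian variables is sub-exponential, and $\sum_ic_i^2\le1/n$. Part (a) is therefore Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.2).

For (b), take a $1/4$-net of the unit sphere on each support of size $s$. Their union has at most $(9p)^s\le e^{2sL}$ points when $p\ge9$. Apply (a) to all pairs of net points. Passing to all sparse unit vectors costs a factor $2$, and (1.3) extends the bound to all $v,v'$. ∎

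**Lemma S.2.** *W.h.p., the following hold.*

*(a) Every $h$ with $\|h\|_1\le4\sqrt{s_0}\|h\|_2$ and $\|\hat\Sigma_0h\|_\infty\le2\lambda$ has $[h]_{s_0}\le C\delta$. The vector $\beta_0-\hat\beta$ satisfies both hypotheses.*

*(b) For all $k$, $[d_k]_{s_r}\le C\omega_k$ and $d_k^\top\hat\Sigma_{k,0}d_k\le C\omega_k^2$.*

*The same holds when fold $0$ is replaced by the whole window and $w_k=N_k/N$.*

*Proof.* The argument follows Bickel et al. (2009). For $h$ as in (a), $[h]_{s_0}\le5\|h\|_2$. Lemma S.1(b) then gives
$$\|h\|_2^2/(2M)\le h^\top\hat\Sigma_0h\le2\lambda\|h\|_1\le8\sqrt{s_0}\lambda\|h\|_2,$$
which proves the first claim.

By Lemma S.1(a), $\|\hat U_0-\hat\Sigma_0\beta_0\|_\infty\le\lambda/2$ w.h.p. Let $h=\beta_0-\hat\beta$, and let $S$ be the support of $\beta_0$. Comparing the objective at $\hat\beta$ and $\beta_0$ gives $\|h_{S^c}\|_1\le3\|h_S\|_1$. The optimality conditions give $\|\hat\Sigma_0h\|_\infty\le3\lambda/2$.

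Similarly, $P\Sigma_ku_k=0$ implies $\|P\hat\Sigma_{k,0}u_k\|_\infty\le\lambda_k/2$ for all $k$ w.h.p. Since $N_k\ge C_0s_rL$, the same chain of inequalities applies to $d_k=Pd_k$ and proves (b). ∎

**Lemma S.3.** *Suppose $\hat z$ depends only on the design and $\|\hat z-z\|_2=o_p(\sqrt N)$. Then $\|\hat z\|_2^2/N$ and $\sum_i\hat z_ix_{ir}/N$ both equal $\bar\nu+o_p(1)$, and*
$$\hat z^\top\epsilon/(\sigma\|\hat z\|_2)\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* In epoch $k$, $\mathbb Ez_i^2=\mathbb Ez_ix_{ir}=\nu_k$. Chebyshev's inequality and Cauchy–Schwarz give the first two claims. Sub-Gaussianity gives
$$\|\hat z\|_\infty\le\|z\|_\infty+\|\hat z-z\|_2=o_p(\sqrt N).$$
Given the design, the Berry–Esseen bound for $\hat z^\top\epsilon/(\sigma\|\hat z\|_2)$ is $C\|\hat z\|_\infty/\|\hat z\|_2=o_p(1)$. ∎

## References

Agarwal, N., B. Bullins, and E. Hazan (2017). Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research 18*.

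Bellec, P. C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli 28*, 713–743.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., J. Fan, and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics 50*, 615–639.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics 45*, 615–646.

Candès, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics 35*, 2313–2351.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal 21*, C1–C68.

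Guo, X., X. Zhang, and H. Zhang (in press). Online-forgetting process for debiased-Lasso using summary statistics. *Statistica Sinica*. doi:10.5705/ss.202024.0335.

Han, R., L. Luo, Y. Lin, and J. Huang (2021). Online debiased lasso for streaming data. arXiv:2106.05925.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research 15*, 2869–2909.

Javanmard, A. and A. Montanari (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Annals of Statistics 46*, 2593–2622.

Li, Y., C.-H. Wang, and G. Cheng (2021). Online forgetting process for linear regression models. *Proceedings of Machine Learning Research 130*, 217–225.

Liu, L., X. Wang, and Y. Wang (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

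Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics 43*, 991–1026.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*, 2183–2202.

Wang, Y. and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics 52*.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B 76*, 217–242.
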